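\documentclass[3p]{elsarticle}

\usepackage{amsmath,amssymb}

\newcommand{\sS}{{\sf S}}
\newcommand{\mbE}{\mathbb{E}}
\newcommand{\bftheta}{{\boldsymbol{\theta}}}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{Assumption}{\bf A.}

\begin{document}

\begin{frontmatter}

\title{An elementary proof of the error bounds for nonlinear importance
sampling with approximate weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nonlinear importance samplers clip their largest weights to keep a few samples
from dominating an estimate. In problems such as Bayesian inference for
$\alpha$-stable distributions, the weights are also affected by a numerical
error $\epsilon$. Koblents, M\'{\i}guez, Rodr\'{\i}guez and Schmidt showed that
the estimation error with $M$ samples is then almost surely of order
$M^{-1/2+\upsilon}+\epsilon$ for every $\upsilon>0$, with or without clipping.
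A short, self-contained proof of their theorem is presented. One algebraic
identity reduces both estimators to the same centered sum of independent
variables, and this sum is controlled by means of the inequality
$e^x\le 1+x+x^2$, $|x|\le 1$. The moment inequalities of arbitrary order and the
auxiliary lemma on almost sure rates used in earlier proofs are not needed.
Additionally, the random constant is explicit and the factor $M^\upsilon$ can be
replaced by a logarithm.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{Introduction}

\subsection{Importance sampling with clipped weights}

Importance sampling (IS) approximates a target probability distribution by
drawing from a proposal distribution and assigning an importance weight (IW) to
each draw. When the two distributions are poorly matched, a handful of IWs can
carry nearly all the mass. One remedy is to cap the IWs, as in the truncated
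sampler of \cite{Ionides2008}. In the nonlinear IS (NIS) scheme of
\cite{Koblents2015}, which is the basic step of the nonlinear population Monte
Carlo method, the cap is the $M_T$-th largest of the $M$ available IWs.

Koblents, M\'{\i}guez, Rodr\'{\i}guez and Schmidt \cite{Koblents2016} used this
method to estimate the parameters of $\alpha$-stable distributions. The
likelihood in that problem has to be evaluated numerically, so the IWs are
perturbed twice, first by the numerical routine and then by the clipping. The
main theoretical result of their paper, \cite[Theorem 1]{Koblents2016}, bounds
the resulting estimation error almost surely (a.s.).

\subsection{Existing convergence analyses}

The consistency of NIS with exact IWs was established in \cite{Koblents2015},
together with rates in probability. Bounds in $L_p$ that allow for approximate
IWs were obtained in \cite{Koblents2014}. Neither result is an a.s.\ rate.

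The proof of the a.s.\ rate in \cite{Koblents2016} has four stages. The error of
the unclipped estimator is first split into a numerator error and a denominator
error. The Monte Carlo part of each is then bounded in $L_p$, for arbitrarily
large $p$, by an inequality of Marcinkiewicz--Zygmund type that is stated
without proof. Next, \cite[Lemma 4.1]{Crisan2014} turns these moment bounds into
an a.s.\ rate. Finally, a second splitting into numerator and denominator
compares the clipped estimator with the unclipped one.

The same technique is applied to unbiased random IWs in \cite{Marino2015} and
\cite{Miguez2018}. The latter paper contains the most economical version that we
know of, since it splits the error of the clipped estimator directly. However,
it still estimates the numerator and the denominator separately, and it still
relies on the moment inequalities and on \cite[Lemma 4.1]{Crisan2014}.

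\subsection{Contributions and organization of the paper}

We prove \cite[Theorem 1]{Koblents2016}, with its original assumptions and
conclusions, in two short steps. The first step is deterministic. It treats
clipping and numerical error as a single perturbation of the weight vector and
bounds the error of either estimator in terms of one centered sum, which
involves neither $\epsilon$ nor $M_T$. The convergence of the denominator is
never needed. The second step bounds that sum for all $M$ at once, using one
exponential moment. The only tools from probability theory are the product rule
for expectations of independent variables and the termwise integration of a
nonnegative series.

The contribution is this arrangement of the proof, as the individual devices are
well known. Centering the test function at its target mean is standard in
self-normalized IS \cite{Geweke1989}, and exponential inequalities for such
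ratios are developed in, e.g., \cite{Douc2011}. The exponential moment
computation is the classical one behind the inequalities of Bernstein and
Hoeffding \cite{Hoeffding1963}. Extracting an a.s.\ bound from a series with
finite mean is the idea of the first Borel--Cantelli lemma and, with powers in
place of exponentials, it also underlies \cite[Lemma 4.1]{Crisan2014}. Bounding
the effect of clipping by counting the modified IWs is taken from
\cite{Koblents2015,Koblents2016}.

Section \ref{Algorithm} defines the estimators, states the theorem and discusses
its constants. Section \ref{Conclusions} contains a brief summary. The complete
proof is given in \ref{apTheorem}, and a refinement of the constant is derived
in \ref{apCorollary}.

\section{Algorithm}
\label{Algorithm}

\subsection{Nonlinear importance sampling}

Let the target $\pi$ and the proposal $q$ be positive probability densities on a
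set $\sS\subseteq\mathbb{R}^K$. Given a positive multiple $h$ of $\pi$, the
weight function is $g=h/q$. An unnormalized proposal is covered as well, because
dividing both $h$ and $q$ by the integral of $q$ does not change $g$. We write
$B(\sS)$ for the set of bounded measurable real functions on $\sS$ and, for
$f\in B(\sS)$,
\begin{equation*}
\|f\|_\infty=\sup_{\bftheta\in\sS}|f(\bftheta)|,
\qquad
(f,\pi)=\int_\sS f(\bftheta)\pi(\bftheta)\,d\bftheta .
\end{equation*}

The sampler only has access to an approximation $g^\epsilon$ of $g$, which may
be random. Given integers $1\le M_T\le M$, it proceeds as follows.
\begin{enumerate}
\item Generate independent and identically distributed (i.i.d.) samples
$\bftheta^{(1)},\ldots,\bftheta^{(M)}$ with density $q$.
\item Evaluate $u_i=g^\epsilon(\bftheta^{(i)})$ for $i=1,\ldots,M$.
\item Let $\mathcal{T}$ be the $M_T$-th largest of $u_1,\ldots,u_M$, counted
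with multiplicity, and set $\bar u_i=\min(u_i,\mathcal{T})$.
\end{enumerate}
Step 3 modifies at most $M_T$ weights. The unclipped and clipped estimators of
$(f,\pi)$ are, respectively,
\begin{equation*}
(f,\pi^{M,\epsilon})=
\frac{\sum_{i=1}^M u_i f(\bftheta^{(i)})}{\sum_{i=1}^M u_i}
\quad\mbox{and}\quad
(f,\bar\pi^{M,\epsilon})=
\frac{\sum_{i=1}^M \bar u_i f(\bftheta^{(i)})}{\sum_{i=1}^M \bar u_i}.
\end{equation*}

All random variables are defined on one probability space, but nothing is
assumed about the dependence between runs with different values of $M$. For
instance, the samples may be the first $M$ terms of a fixed sequence, or they
may be drawn afresh for each $M$.

\subsection{Asymptotic convergence with approximate weights}

We work under the three assumptions of \cite{Koblents2016}.

\begin{Assumption}\label{asApprox}
For each $\epsilon\ge 0$, we have
$\sup_{\bftheta\in\sS}|g(\bftheta)-g^\epsilon(\bftheta)|\le\epsilon$ a.s.
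\end{Assumption}

\begin{Assumption}\label{asExact}
There is a constant $0<a<\infty$ such that $a^{-1}\le g\le a$ on $\sS$.
\end{Assumption}

\begin{Assumption}\label{asInexact}
With the same constant, $a^{-1}\le g^\epsilon\le a$ on $\sS$ for each
$\epsilon\ge 0$.
\end{Assumption}

The following statement is \cite[Theorem 1]{Koblents2016}.

\begin{theorem}\label{thMain}
Let A.\ref{asApprox}, A.\ref{asExact} and A.\ref{asInexact} hold, and let
$M_T\le\sqrt M$. For every $f\in B(\sS)$ and every $0<\upsilon<\frac12$ there
are positive, a.s.\ finite random variables $W_{f,\upsilon}$ and
$\bar W_{f,\upsilon}$ and a constant $C<\infty$, none of which depends on $M$,
$M_T$ or $\epsilon$, such that, a.s.,
\begin{equation}
|(f,\pi^{M,\epsilon})-(f,\pi)|\le
\frac{W_{f,\upsilon}}{M^{\frac12-\upsilon}}+C\epsilon
\label{eqUnclipped}
\end{equation}
and
\begin{equation}
|(f,\bar\pi^{M,\epsilon})-(f,\pi)|\le
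\frac{\bar W_{f,\upsilon}}{M^{\frac12-\upsilon}}+C\epsilon .
\label{eqClipped}
\end{equation}
\end{theorem}

See \ref{apTheorem} for the proof. For nonzero $f$, it yields
\begin{equation}
W_{f,\upsilon}=\bar W_{f,\upsilon}
=2a^2\|f\|_\infty\left(1+\log R+\frac2\upsilon\right)
\quad\mbox{and}\quad
C=2a\|f\|_\infty ,
\label{eqConstants}
\end{equation}
where $R\ge1$ is a random variable with $\mbE[R]<9$ that is built from $f$, the
samples and the exact IWs. Both inequalities hold, for all $M$, $M_T$ and
$\upsilon$, at every outcome where $R<\infty$ and the inequality in
A.\ref{asApprox} is satisfied. In particular, they hold a.s.\ for all $\epsilon$
simultaneously whenever A.\ref{asApprox} does, e.g., when the approximations
$g^\epsilon$ are deterministic.

\subsection{Remarks}

The exponent $\upsilon$ only enters in the last line of the proof. Inequality
\eqref{eqLog}, which precedes it, has a logarithm in place of $M^\upsilon$. If
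we combine it with Markov's inequality for $R$ we find that, for any
$\epsilon\ge0$ and $0<\eta<1$, with probability at least $1-\eta$ both errors
are at most
\begin{equation*}
2a^2\|f\|_\infty\frac{1+\log(9M^2/\eta)}{\sqrt M}+2a\|f\|_\infty\epsilon
\quad\mbox{for all } M .
\end{equation*}

Theorem \ref{thMain} does not prescribe the value of $C$. The proof in
\cite{Koblents2016} produces $C=2\|f\|_\infty/Z$, where
$Z=\int_\sS h(\bftheta)\,d\bftheta\ge a^{-1}$, and this can be smaller than the
value in \eqref{eqConstants}. One additional inequality, given in
\ref{apCorollary}, recovers that constant. As in \cite{Miguez2018}, the uniform
lower bounds on the weights then become unnecessary.

\begin{corollary}\label{coConstant}
Theorem \ref{thMain} holds with $C=2\|f\|_\infty/Z$, even if A.\ref{asExact} and
A.\ref{asInexact} are weakened to $0<g\le a$ and $0<g^\epsilon\le a$.
\end{corollary}

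\section{Conclusions}
\label{Conclusions}

We have derived the a.s.\ error bounds of \cite{Koblents2016} from one identity
and one exponential moment. The argument covers the clipped and the unclipped
estimators together, requires no auxiliary convergence result and gives explicit
constants. Like the original theorem, it concerns a single sampling stage with a
fixed proposal.

\appendix

\section{Proof of Theorem \ref{thMain}}
\label{apTheorem}

The case $f=0$ is trivial, so after rescaling we may take $\|f\|_\infty=1$. Let
$(v_i)$ stand for either of the weight vectors $(u_i)$ and $(\bar u_i)$. With
sums running over $i=1,\ldots,M$, write
\begin{equation*}
f_i=f(\bftheta^{(i)}),\qquad
g_i=g(\bftheta^{(i)}),\qquad
\mu=(f,\pi),\qquad
\hat\mu=\frac{\sum_i v_if_i}{\sum_i v_i}.
\end{equation*}
The numbers $f_i$, $\mu$ and $\hat\mu$ lie in $[-1,1]$, and the error to be
bounded is $|\hat\mu-\mu|$. Define
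\begin{equation*}
X_i=\frac{g_i(f_i-\mu)}{2a}
\quad\mbox{and}\quad
Y_M=\frac1{\sqrt M}\sum_i X_i .
\end{equation*}

\medskip\noindent
\textit{Step 1: reduction to $Y_M$.}
Since $\sum_i v_i(f_i-\hat\mu)=0$, we have the identity
\begin{equation}
(\hat\mu-\mu)\sum_i g_i=\sum_i g_i(f_i-\mu)+\sum_i(v_i-g_i)(f_i-\hat\mu).
\label{eqIdentity}
\end{equation}
If $v_i=u_i$, then $|v_i-g_i|\le\epsilon$ by A.\ref{asApprox}. There are at most
$M_T\le\sqrt M$ other indices, and for these $|v_i-g_i|\le a$ because both
numbers lie in $(0,a]$. The last sum in \eqref{eqIdentity} is therefore at most
$2(M\epsilon+a\sqrt M)$ in absolute value. Dividing by $M$ gives
\begin{equation}
|\hat\mu-\mu|\;\frac1M\sum_i g_i\le\frac{2a\,(1+|Y_M|)}{\sqrt M}+2\epsilon .
\label{eqReduction}
\end{equation}

\medskip\noindent
\textit{Step 2: a bound on $Y_M$.}
For each $M$, the $X_i$ are i.i.d.\ with values in $[-1,1]$, and they have zero
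mean because $gq$ is proportional to $\pi$. Independence and the inequality
$e^x\le1+x+x^2$, valid for $|x|\le1$, yield
\begin{equation*}
\mbE\big[e^{|Y_M|}\big]
\le\Big(\mbE\big[e^{X_1/\sqrt M}\big]\Big)^M
  +\Big(\mbE\big[e^{-X_1/\sqrt M}\big]\Big)^M
\le2\Big(1+\frac1M\Big)^M\le2e .
\end{equation*}
Hence the random variable $R=\sum_{M\ge1}M^{-2}e^{|Y_M|}\ge1$, which involves
neither $\epsilon$ nor $M_T$, has mean at most $2e\sum_{M\ge1}M^{-2}<9$ and is
a.s.\ finite. No term of the series exceeds $R$, that is,
\begin{equation}
|Y_M|\le\log R+2\log M\quad\mbox{for all } M\ge1 .
\label{eqSum}
\end{equation}

\medskip
We now insert \eqref{eqSum} and the bound $g_i\ge a^{-1}$ into
\eqref{eqReduction} to obtain
\begin{equation}
|\hat\mu-\mu|\le\frac{2a^2\,(1+\log R+2\log M)}{\sqrt M}+2a\epsilon .
\label{eqLog}
\end{equation}
Since $1\le M^\upsilon$ and $\log M\le M^\upsilon/\upsilon$, both
\eqref{eqUnclipped} and \eqref{eqClipped} follow, with the constants in
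\eqref{eqConstants}. $\Box$

\section{Proof of Corollary \ref{coConstant}}
\label{apCorollary}

Keep the normalization and the notation of \ref{apTheorem}, and note that
\eqref{eqReduction} and \eqref{eqSum} were obtained without the lower bound
$a^{-1}$. The variables $X_i'=(g_i-Z)/a$ are also i.i.d., centered and contained
in $[-1,1]$. By Step 2, $Y_M'=M^{-1/2}\sum_iX_i'$ satisfies \eqref{eqSum} with
some a.s.\ finite $R'\ge1$ in place of $R$. Since
$Z=\frac1M\sum_ig_i-aY_M'/\sqrt M$ and $|\hat\mu-\mu|\le2$, inequality
\eqref{eqReduction} implies
\begin{equation*}
Z\,|\hat\mu-\mu|
\le\frac{2a\,(1+|Y_M|+|Y_M'|)}{\sqrt M}+2\epsilon
\le\frac{2a\,(1+\log(RR')+4/\upsilon)}{M^{\frac12-\upsilon}}+2\epsilon ,
\end{equation*}
and it only remains to divide by $Z>0$. $\Box$

\end{document}
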